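\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[top=30truemm,bottom=30truemm,left=25truemm,right=25truemm]{geometry}

\newcommand{\Z}{\mathbb{Z}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Ent}{\operatorname{Ent}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\KL}{\operatorname{KL}}
\newcommand{\Gr}{\operatorname{Gr}}
\newcommand{\supp}{\operatorname{supp}}
\newcommand{\conv}{\operatorname{conv}}
\newcommand{\affp}{\mathrm{aff}_{p}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cV}{\mathcal{V}}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}

\title{Sharp isoperimetric inequalities for the integer points in polytopes by closedness under operations}
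\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Many inequalities on a convex body are proved by reducing them to line segments.
For the integer points in a box, the tensorization of entropy is such a reduction.
In this paper, we extend it to the integer points in every rational polytope by using closedness under operations.
Our main result is that the entropy of a nonnegative function is at most the sum, over the directions in the Graver basis of the defining system, of its average entropy on the lines in that direction.
The constant is one for every dimension and every right-hand side.
The same inequality holds, with directions in $\{-1,0,1\}^n$, on every finite set closed under the directed discrete midpoint operation.
We deduce a sharp discrete Payne--Weinberger inequality for the graph of Graver moves, and a spectral gap of at least $1/m$ for the heat-bath walk on a Graver basis with $m$ directions.
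We also deduce that Harper's edge-isoperimetric inequality, and hence the Mihail--Vazirani conjecture, holds for the convex hull of the $0/1$ solutions of any system of linear equations.
For unit-two-variable-per-inequality polytopes, our method gives a dimension-free isoperimetric inequality in the $\ell_\infty$ distance with the optimal exponent.
\end{abstract}

\section{Introduction}
\label{sec:introduction}

This paper is about bottlenecks in the set of integer points of a polytope.
A convex body has none: its spectral gap and its isoperimetric constant are bounded below in terms of its diameter alone, and both bounds are proved by reduction to line segments~\cite{PW60,LS93}.
Integer points can behave differently.
For example, the integer solutions of $0\le x_1-x_2\le 1$ and $0\le x_2\le N$ form a staircase, and a random walk that changes one coordinate at a time needs order $N^2$ steps to cross it.
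Comparison with volume is of little use for thin polytopes, and in particular for $0/1$ polytopes.
One needs a discrete form of convexity that excludes bottlenecks, together with the moves that belong to it.

We find such a form in closedness under operations.
A unit-two-variable-per-inequality (UTVPI) system consists of inequalities $\pm x_i\pm x_j\ge c$ and $\pm x_i\ge c$.
Kimura, Makino, Yamada, and Yoshizumi~\cite{KMYY24,KMYY26} proved that the integer solution sets of these systems are exactly the sets closed under the median and under the directed discrete midpoint $\mu$ of Tamura and Tsurumi~\cite{TT21}.
In~\cite{KMYY24} they also used weak closedness under \emph{partial} operations to characterize 2-decomposability.
We use closure properties of both kinds.
What matters about $\mu$ is that $x$, $\mu(x,y)$, $y$, $\mu(y,x)$ form a parallelogram, so that the two steps from $x$ to $y$ can be taken in either order.
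Every polytope has a property of this sort.
If $x,y,z$ are integer solutions of $Ax\ge b$ and $Az$ lies componentwise between $Ax$ and $Ay$, then $x-z+y$ is again a solution.
In the coordinates $Ax$, this is weak closedness under a partial operation.

Our main result turns this property into an inequality.
Let $A$ be an integer matrix such that $S=\{x\in\Z^n : Ax\ge b\}$ is finite and has at least two points.
Let $\pm g_1,\dots,\pm g_m$ be the Graver basis of the system.
These are the nonzero integer vectors that cannot be split into two nonzero integer vectors without moving some row of $Ax$ in opposite directions.
Each $g_j$ partitions $S$ into a family $\cL_j$ of lines $S\cap(x+\Z g_j)$.
We prove that every $h:S\to\R_{\ge0}$ satisfies
\begin{equation}\label{eq:intro}
\Ent_S(h)\le\sum_{j=1}^m\ \sum_{L\in\cL_j}\frac{|L|}{|S|}\Ent_L(h),
\end{equation}
where entropies are taken with respect to uniform distributions (Theorem~\ref{thm:main}).
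No thickness, unimodularity or bound on the dimension is assumed.
The theorem also allows a log-concave weight on each row, and it has a version for all finite $\mu$-closed sets.

Inequality~\eqref{eq:intro} and its proof have the following consequences.
\begin{itemize}
\item Join two points of $S$ when they differ by a Graver vector, and suppose that no line has more than $k$ points. Then the Laplacian spectral gap of this graph is at least that of the path on $k$ vertices (Corollary~\ref{cor:PW}). Boxes attain equality.
\item Let $S$ be the set of $0/1$ solutions of a system of linear equations. In the graph of the polytope $\conv(S)$, at least $|T|\log_2(|S|/|T|)$ edges leave each nonempty set $T$ of vertices (Corollary~\ref{cor:01}). Thus these polytopes, which include all 2-level polytopes up to affine isomorphism, satisfy the Mihail--Vazirani conjecture.
\item Let $S$ be a finite $\mu$-closed set of $\ell_\infty$ diameter $D$, such as the set of integer points in a UTVPI polytope. For nonempty $T\subseteq S$ and $r=0,\dots,D$, at least $|T|^{1-r/D}|S|^{r/D}$ points of $S$ lie within distance $r$ of $T$ (Theorem~\ref{thm:vertex}). The exponent is optimal for all $r$ and $D$.
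\item Consider the walk that chooses one of the $m$ Graver directions at random and resamples its position uniformly on that line. From any starting point, it is within total variation distance $\varepsilon$ of uniform after $m\log\bigl(\log|S|/(2\varepsilon^2)\bigr)$ steps (Theorem~\ref{thm:mixing}). The number $m$ does not depend on $b$, but it can be exponential in $n$.
\end{itemize}

The proof transports one distribution to another along shortest paths and chooses the optimal plan of largest entropy.
Closedness allows the steps of a path to be reordered, so we may perform only those whose directions lie in a given set $J$.
The key fact is that the entropy of the resulting point is a submodular function of $J$.

\subsection*{Related work}
The following bounds are known for sets of lattice points.
\begin{itemize}
\item For a box, \eqref{eq:intro} is the tensorization of entropy, and its variance form is the Efron--Stein inequality (see~\cite{BLM13}). Versions with a larger constant hold for weakly dependent coordinates~\cite{CMT15}. Edge isoperimetry in the cube and in the grid is due to Harper~\cite{Har64} and to Bollob\'as and Leader~\cite{BL91}.
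\item Diaconis and Saloff-Coste~\cite{DSC96} analyzed the nearest-neighbor walk on the lattice points of a planar convex set.
\item Chung and Yau~\cite{CY94} and Jarret and Jordan~\cite{JJ17} bounded the spectral gap of strongly convex subgraphs of suitable homogeneous graphs. They require the subgraph to contain all shortest paths between its vertices, and their bounds involve the graph diameter rather than the longest line.
\item Diaconis and Sturmfels~\cite{DS98} introduced walks on the nonnegative integer solutions of general linear equations. Stanley and Windisch~\cite{SW18} gave conditions on the moves under which heat-bath walks are expanders in fixed dimension. A heat-bath chain for contingency tables with a fixed number of rows mixes rapidly~\cite{CDGJM06}.
\end{itemize}

Mihail and Vazirani conjectured that, in the graph of a $0/1$ polytope, at least $|T|$ edges leave each set $T$ containing at most half of the vertices. The following results are known.
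\begin{itemize}
\item The conjecture holds for matching, perfect matching, order and stable set polytopes~\cite{Mih92,Kai04}, and for matroid base polytopes~\cite{ALOV24}. Corollary~\ref{cor:01} covers the first four classes, but not general matroids.
\item It is false in general. Yang recently constructed $0/1$ polytopes with exponentially small edge expansion, as reported in~\cite{GJ26}. Examples with poor vertex expansion were known earlier~\cite{KLT22}.
\end{itemize}

Our method comes from work on the convexity of entropy on graphs.
The selection of an optimal transport plan by an entropy criterion, and the Markov property of the selected plan, go back to L\'eonard~\cite{Leo16} and Hillion~\cite{Hil14}.
Samson~\cite{Sam22} and Rapaport and Samson~\cite{RS23} used such plans to prove convexity in a time parameter, in particular on graphs with commuting moves.
The reflected point $x-z+y$ is familiar from the canonical paths of Jerrum and Sinclair~\cite{JS89}, and it also underlies~\cite{Kai04}.
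Discrete Brunn--Minkowski and Pr\'ekopa--Leindler inequalities were proved in~\cite{OV12,KL19,GRST19,HKS19}.
Marsiglietti and Melbourne~\cite{MM20} pointed out that these had not led to functional inequalities.
Log-concavity for totally unimodular polytopes is studied in~\cite{LM26}.
To our knowledge, the new step here is to index the interpolation by sets of directions instead of time. This step gives the constant one in~\eqref{eq:intro}.

\subsection*{Outline}
Section~\ref{sec:preliminaries} fixes the operations, graphs and entropy notation.
Section~\ref{sec:parallelogram} proves entropy inequalities for graphs with a parallelogram property.
Section~\ref{sec:isoperimetry} derives this property from closedness under operations, proves the isoperimetric inequalities, and shows that they are sharp.
Section~\ref{sec:sampling} treats sampling, and Section~\ref{sec:conclusion} lists open questions.

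\section{Preliminaries}
\label{sec:preliminaries}

Throughout, $S$ is a finite subset of $\Z^n$ with at least two elements, $[m]=\{1,\dots,m\}$, and $\log$ is the natural logarithm.
For $x,y\in\Z^n$, let
\[
[x,y]=\{z\in\Z^n : \min(x_i,y_i)\le z_i\le\max(x_i,y_i)\text{ for all }i\}.
\]
Thus $z\in[x,y]$ if and only if $\|x-z\|_1+\|z-y\|_1=\|x-y\|_1$.

We begin with the operations, following the terminology of~\cite{KMYY24}.

\begin{definition}[Closedness]
A \emph{partial operation} is a map from a subset of $\Z^k$ to $\Z$. It acts on vectors componentwise.
A set is \emph{weakly closed} under it if the set contains every result that is obtained from its own elements and is defined in all components.
For an operation defined everywhere, we simply say \emph{closed}.
\end{definition}

\begin{definition}[Directed discrete midpoint~\cite{TT21}]
For $a,b\in\Z$, let $\mu(a,b)$ be $(a+b)/2$ rounded to an integer in the direction of $a$.
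A function $f:S\to\R$ on a $\mu$-closed set $S$ is \emph{DDM-convex} if
\[
f(\mu(x,y))+f(\mu(y,x))\le f(x)+f(y)\qquad(x,y\in S).
\]
\end{definition}

Constant functions, L$^\natural$-convex functions, and sums of convex functions of $x_i$ and $x_i\pm x_j$ are DDM-convex~\cite{TT21}.

\begin{proposition}[\cite{KMYY24}]
The set of integer solutions of a UTVPI system is $\mu$-closed.
\end{proposition}

\begin{definition}[Partial affine operation]
Let $\affp(a,c,b)=a-c+b$, defined when $\min(a,b)\le c\le\max(a,b)$.
Thus $S$ is weakly $\affp$-closed if and only if
\[
x,y,z\in S\ \text{ and }\ z\in[x,y]\quad\Longrightarrow\quad x-z+y\in S.
\]
\end{definition}

On $\{0,1\}$, this is the partial Mal'tsev operation studied in~\cite{LW20}.
Since $z\in[x,y]$ implies $x-z+y\in[x,y]$, the intersection of a box with a coset of a subgroup of $\Z^n$ is weakly $\affp$-closed.

\begin{definition}[Graver basis~\cite{Gra75}]
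The \emph{Graver basis} of a subgroup $\Lambda\subseteq\Z^q$ is the set of nonzero $g\in\Lambda$ with $[0,g]\cap\Lambda=\{0,g\}$. It is finite and closed under negation.
For $A\in\Z^{q\times n}$ of rank $n$, let $\Gr(A)$ be the set of $g\in\Z^n$ such that $Ag$ is in the Graver basis of $A\Z^n$.
\end{definition}

A function is \emph{separable convex} if it has the form $\sum_i\varphi_i(x_i)$, where each $\varphi_i$ is a real convex function on an interval containing all the values to which it is applied.
We now describe the objects to which our results apply.

\begin{definition}[The three settings]\label{def:settings}
We consider a set $S$, a graph $G$ with vertex set $S$, and a function $f:S\to\R$ of one of the following forms.
\begin{itemize}
\item[(P)] $S=\{x\in\Z^n:Ax\ge b\}$ for an integer matrix $A$. Points $x,y$ are adjacent if $y-x\in\Gr(A)$. The function $f$ is a separable convex function of $Ax$.
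\item[(W)] $S$ is weakly $\affp$-closed. Distinct points $x,y$ are adjacent if $[x,y]\cap S=\{x,y\}$. The function $f$ is separable convex.
\item[(M)] $S$ is $\mu$-closed. Points $x,y$ are adjacent if $\|x-y\|_\infty=1$. The function $f$ is DDM-convex.
\end{itemize}
\end{definition}

In (P), the matrix $A$ has rank $n$ because $S$ is finite and nonempty.
Given $f$, we always write $\nu$ for the probability distribution on $S$ proportional to $e^{-f}$, and $\nu_T$ for $\nu$ conditioned on a nonempty set $T$.
The choice $f=0$ gives the uniform distribution in each setting.

\begin{definition}[Lines]
A \emph{list of directions} for a graph $G$ on $S$ is a list $g_1,\dots,g_m$ of nonzero vectors, distinct up to sign, such that every edge $xy$ has $y-x=\pm g_j$ for some $j$.
A \emph{line} in direction $g_j$ is a connected component of the spanning subgraph formed by the edges with difference $\pm g_j$.
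We write $\cL_j$ for the partition of $S$ into these lines.
\end{definition}

Each line is a path, possibly a single point, and each edge of $G$ belongs to exactly one line.
In (P), the lines in a direction $g\in\Gr(A)$ are the sets $S\cap(x+\Z g)$ with $x\in S$, by convexity.

We next recall entropy.
We write $H$ for Shannon entropy and $\KL(p\|\nu)=\sum_xp(x)\log(p(x)/\nu(x))$ for relative entropy. A random variable may stand in place of its distribution.
For $h\ge0$, let
\[
\Ent_\nu(h)=\E_\nu[h\log h]-\E_\nu[h]\log\E_\nu[h].
\]
For a partition $\cL$ of $S$, let $p^{\cL}$ be the distribution that $p$ induces on its parts.
A set function $\Phi$ is \emph{supermodular} if $\Phi(I)+\Phi(J)\le\Phi(I\cap J)+\Phi(I\cup J)$, and \emph{submodular} if $-\Phi$ is supermodular.
It suffices to check this inequality when $|I\setminus J|=|J\setminus I|=1$.
The following facts are standard~\cite{CT06,BLM13}.

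\begin{proposition}\label{prop:entropy}
Let $p$ be a probability distribution on $S$.
\begin{itemize}
\item[(i)] For finitely valued random variables $X,V_1,\dots,V_m$, the function $J\mapsto H(X,(V_j)_{j\in J})$ is submodular.
\item[(ii)] If $p=h\nu$, then for every partition $\cL$ of $S$,
\[
\Ent_\nu(h)=\KL(p\|\nu)=\KL(p^{\cL}\|\nu^{\cL})+\sum_{L\in\cL}\nu(L)\Ent_{\nu_L}(h).
\]
In particular, $\KL(p^{\cL}\|\nu^{\cL})\le\KL(p\|\nu)$.
\item[(iii)] If $p$ is supported on $T$, then $\KL(p\|\nu)\ge-\log\nu(T)$, with equality for $p=\nu_T$.
\item[(iv)] $\KL(p\|\nu)$ is convex in $p$, and it is at least twice the square of the total variation distance between $p$ and $\nu$.
\end{itemize}
\end{proposition}

\section{The parallelogram property and entropy}
\label{sec:parallelogram}

In this section, we isolate the property of a graph that the entropy argument needs.
Section~\ref{sec:isoperimetry} verifies it in the three settings.

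Let $G$ be a connected graph on $S$ and let $f:S\to\R$.
Let $\ell$ be a positive function on $\Z^n\setminus\{0\}$ with $\ell(-s)=\ell(s)$.
A walk $x^{(0)},\dots,x^{(t)}$ in $G$ has \emph{steps} $s_i=x^{(i)}-x^{(i-1)}$ and \emph{length} $\sum_i\ell(s_i)$.
It is a \emph{geodesic} if no walk with the same ends has smaller length. We allow $t=0$.

\begin{definition}[Parallelogram property]
The triple $(G,\ell,f)$ has the \emph{parallelogram property} if, for every geodesic $x,z,y$ with two edges, the point $z'=x-z+y$ lies in $S$, is adjacent to $x$ and $y$, and satisfies
\[
f(z)+f(z')\le f(x)+f(y).
\]
The case $z'=z$ is allowed.
\end{definition}

\begin{lemma}\label{lem:cube}
Assume the parallelogram property, and let $s_1,\dots,s_t$ be the steps of a geodesic starting at $x$.
\begin{itemize}
\item[(i)] Taken in any order, these steps form a geodesic starting at $x$.
\item[(ii)] The function $I\mapsto f(x+\sum_{i\in I}s_i)$ is defined and supermodular on the subsets of $[t]$.
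\end{itemize}
\end{lemma}

\begin{proof}
Two consecutive edges of a geodesic form a geodesic.
By the parallelogram property, exchanging their steps gives a walk in $G$. It has the same ends and the same length, so it is again a geodesic.
Such exchanges generate all permutations, which proves (i).

By (i), all the points in (ii) lie in $S$.
Take $I\subseteq[t]$ and distinct $a,b\notin I$, and put $w=x+\sum_{i\in I}s_i$.
Order the steps so that those in $I$ come first, followed by $s_a$ and $s_b$.
Then $w,\,w+s_a,\,w+s_a+s_b$ is a geodesic, and hence
$f(w+s_a)+f(w+s_b)\le f(w)+f(w+s_a+s_b)$.
This proves (ii).
\end{proof}

We now split the steps of a geodesic into groups.

\begin{definition}[Routes]
Assume the parallelogram property, and let $\cV_1,\dots,\cV_m$ be families of finite multisets of vectors.
A \emph{route} is a tuple $(x,V_1,\dots,V_m)$ with $x\in S$ and $V_j\in\cV_j$ such that the elements of $V_1,\dots,V_m$ together are the steps of a geodesic starting at $x$.
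Its length is the length of this geodesic.
For $J\subseteq[m]$, let
\[
z_J=x+\sum_{j\in J}\sum_{s\in V_j}s.
\]
The route goes from $z_\emptyset=x$ to $z_{[m]}$.
We call $(\cV_1,\dots,\cV_m)$ \emph{complete} if there is a route from $x$ to $y$ for all $x,y\in S$.
\end{definition}

By Lemma~\ref{lem:cube}, the order of the steps does not matter, and every $z_J$ lies in $S$.
There are finitely many routes, since a geodesic does not repeat a vertex.
For a random route $(X,V_1,\dots,V_m)$, we write $Z_J$ for the random point $z_J$ and put $V_J=(V_j)_{j\in J}$.

\begin{theorem}[Supermodular interpolation]\label{thm:interpolation}
Assume the parallelogram property, and let $(\cV_1,\dots,\cV_m)$ be complete.
For any probability distributions $p$ and $q$ on $S$, there is a random route with $Z_\emptyset\sim p$ and $Z_{[m]}\sim q$ such that
\[
\Phi(J)=\KL(Z_J\|\nu)
\]
is a supermodular function of $J\subseteq[m]$.
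\end{theorem}

\begin{proof}
The distributions on routes with $Z_\emptyset\sim p$ and $Z_{[m]}\sim q$ form a polytope, which is nonempty by completeness.
Call such a distribution \emph{optimal} if it minimizes the expected length.
Among the optimal distributions, choose one of maximum entropy.
Let $R=(X,V_1,\dots,V_m)$ have this distribution, and put $Y=Z_{[m]}$.
We claim that, for every $J\subseteq[m]$ and its complement $\bar J$,
\begin{equation}\label{eq:key}
H(Z_J)=H(X,V_J)+H(Y,V_{\bar J})-H(R).
\end{equation}

Fix $J$, and put $U=(X,V_J)$ and $W=(Y,V_{\bar J})$.
The pair $(U,W)$ and the route $R$ determine each other.
Moreover, $Z_J$ is a function of $U$ alone and also a function of $W$ alone.
Draw a point $Z'$ with the distribution of $Z_J$.
Then draw $U'=(X',V'_J)$ and $W'=(Y',V'_{\bar J})$ independently from the conditional distributions of $U$ and $W$ given $Z_J=Z'$.
Thus $U'$ has the distribution of $U$, and $W'$ has the distribution of $W$.

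By Lemma~\ref{lem:cube}(i), the steps in $V'_J$ form a walk from $X'$ to $Z'$, and the steps in $V'_{\bar J}$ form a walk from $Z'$ to $Y'$.
Their concatenation is a walk from $X'\sim p$ to $Y'\sim q$.
Its expected length equals that of $R$, because each $V'_j$ has the distribution of $V_j$.
Suppose that this walk fails to be a geodesic with positive probability.
Replacing it by a route with the same ends then gives a smaller expected length, contrary to optimality.
Hence $R'=(X',V'_1,\dots,V'_m)$ is a route with probability one, and its distribution is optimal.
The choice of $R$ now gives
\[
H(R)\ge H(R')=H(Z_J)+H(U\,|\,Z_J)+H(W\,|\,Z_J)\ge H(Z_J)+H(U,W\,|\,Z_J)=H(R).
\]
So equality holds throughout.
Since $H(U\,|\,Z_J)=H(U)-H(Z_J)$ and $H(W\,|\,Z_J)=H(W)-H(Z_J)$, we obtain~\eqref{eq:key}.

Replacing the argument of a set function by its complement preserves submodularity.
Therefore $H(Z_J)$ is submodular in $J$, by~\eqref{eq:key} and Proposition~\ref{prop:entropy}(i).
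For each fixed route, $f(z_J)$ is supermodular in $J$ by Lemma~\ref{lem:cube}(ii), since the groups partition the steps.
Finally,
\[
\Phi(J)=\E f(Z_J)-H(Z_J)+\log\sum_{x\in S}e^{-f(x)},
\]
and so $\Phi$ is supermodular.
\end{proof}

\begin{corollary}\label{cor:average}
Under the assumptions of Theorem~\ref{thm:interpolation}, every distribution $p$ on $S$ admits a random route with $Z_\emptyset\sim p$ such that, for $r=0,\dots,m$,
\[
\binom mr^{-1}\sum_{|J|=r}\KL(Z_J\|\nu)\le\Bigl(1-\frac rm\Bigr)\KL(p\|\nu).
\]
\end{corollary}

\begin{proof}
Apply Theorem~\ref{thm:interpolation} with $q=\nu$, and denote the left-hand side by $\Phi_r$.
For $0<r<m$, average the inequality
\[
\Phi(I\cup\{a\})+\Phi(I\cup\{b\})\le\Phi(I)+\Phi(I\cup\{a,b\})
\]
over all $I$ with $|I|=r-1$ and all distinct $a,b\notin I$.
This gives $2\Phi_r\le\Phi_{r-1}+\Phi_{r+1}$.
Thus $\Phi_0,\dots,\Phi_m$ is a convex sequence, with $\Phi_0=\KL(p\|\nu)$ and $\Phi_m=0$.
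\end{proof}

We use this corollary in two ways. First we group the steps by direction.

\begin{theorem}[Reduction to lines]\label{thm:lines}
Assume the parallelogram property, and let $g_1,\dots,g_m$ be a list of directions for $G$.
Then every distribution $p$ on $S$ satisfies
\begin{equation}\label{eq:lines}
\sum_{j=1}^m\KL(p^{\cL_j}\|\nu^{\cL_j})\le(m-1)\KL(p\|\nu).
\end{equation}
\end{theorem}

\begin{proof}
Let $\cV_j$ consist of all finite multisets with elements in $\{g_j,-g_j\}$, including the empty one.
Sorting the steps of a geodesic by direction shows that $(\cV_1,\dots,\cV_m)$ is complete.
Take the random route of Corollary~\ref{cor:average}.
By Lemma~\ref{lem:cube}(i), the point $Z_{\{j\}}$ is reached from $Z_\emptyset$ along edges with difference $\pm g_j$.
Hence the two points lie on the same line of $\cL_j$, and this line has distribution $p^{\cL_j}$.
Proposition~\ref{prop:entropy}(ii) gives $\KL(p^{\cL_j}\|\nu^{\cL_j})\le\KL(Z_{\{j\}}\|\nu)$.
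Now sum over $j$ and use Corollary~\ref{cor:average} with $r=1$.
\end{proof}

Next we take all the groups from the same family.

\begin{theorem}[Growth of neighborhoods]\label{thm:growth}
Assume the parallelogram property, and suppose that $D$ copies of a family $\cV$ form a complete tuple.
Let $T\subseteq S$ be nonempty and let $r\in\{0,\dots,D\}$.
Suppose that $T'\subseteq S$ contains the end of every walk that starts in $T$ and whose steps can be split into $r$ members of $\cV$.
Then $\nu(T')\ge\nu(T)^{1-r/D}$.
\end{theorem}

\begin{proof}
Apply Corollary~\ref{cor:average} with $m=D$ and $p=\nu_T$.
If $|J|=r$, then $Z_J\in T'$ by Lemma~\ref{lem:cube}(i).
Proposition~\ref{prop:entropy}(iii) therefore gives $-\log\nu(T')\le-(1-r/D)\log\nu(T)$.
\end{proof}

\section{Isoperimetry and closedness under operations}
\label{sec:isoperimetry}

We now apply Section~\ref{sec:parallelogram} to the settings of Definition~\ref{def:settings}.

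\subsection{Main results}
\label{subsec:main}

The proofs below use Propositions~\ref{prop:W} and~\ref{prop:M} of Subsection~\ref{subsec:remaining}, which show that each setting has the parallelogram property for a suitable length function.

\begin{theorem}\label{thm:main}
In each of the settings {\rm(P)}, {\rm(W)} and {\rm(M)}, let $g_1,\dots,g_m$ be a list of directions for $G$. Then
\begin{align}
\Ent_\nu(h)&\le\sum_{j=1}^m\sum_{L\in\cL_j}\nu(L)\Ent_{\nu_L}(h)&&\text{for all }h:S\to\R_{\ge0},\label{eq:ent}\\
\Var_\nu(h)&\le\sum_{j=1}^m\sum_{L\in\cL_j}\nu(L)\Var_{\nu_L}(h)&&\text{for all }h:S\to\R.\label{eq:var}
\end{align}
\end{theorem}

\begin{proof}
Both sides of~\eqref{eq:ent} are homogeneous in $h$, so we may assume that $p=h\nu$ is a probability distribution.
By Proposition~\ref{prop:entropy}(ii), the left-hand side is $\KL(p\|\nu)$ and the right-hand side is
\[
m\KL(p\|\nu)-\sum_{j=1}^m\KL(p^{\cL_j}\|\nu^{\cL_j}).
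\]
Thus~\eqref{eq:ent} is equivalent to~\eqref{eq:lines}, which holds by Theorem~\ref{thm:lines} and Propositions~\ref{prop:W} and~\ref{prop:M}.

For every distribution on a finite set, $\Ent(1+\varepsilon h)=\frac12\varepsilon^2\Var(h)+O(\varepsilon^3)$.
Applying~\eqref{eq:ent} to $1+\varepsilon h$ and letting $\varepsilon\to0$ gives~\eqref{eq:var}.
\end{proof}

Theorem~\ref{thm:main} carries inequalities on paths over to $G$.
Let $\delta(T)$ be the set of edges with exactly one end in $T$.
Let $\lambda_2(G)$ be the second smallest eigenvalue of the combinatorial Laplacian of $G$. It is the largest $\lambda$ such that
\[
\lambda\,|S|\Var_S(h)\le\sum_{xy\in E(G)}(h(x)-h(y))^2
\]
for all $h$. Here and below, a set in a subscript refers to the uniform distribution on that set.

\begin{corollary}[Discrete Payne--Weinberger inequality]\label{cor:PW}
In each of the settings {\rm(P)}, {\rm(W)} and {\rm(M)}, suppose that every line has at most $k$ points.
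Put $\eta_k=\max_{a\in[k]}a\log(k/a)$, so that $\eta_2=\log2$ and $\eta_k\le k/e$. Then:
\begin{itemize}
\item[(i)] $\lambda_2(G)\ge2-2\cos(\pi/k)$;
\item[(ii)] $|\delta(T)|\ge\eta_k^{-1}\,|T|\log(|S|/|T|)$ for every nonempty $T\subseteq S$.
\end{itemize}
One can always take $k=1+\max_{x,y\in S}\|x-y\|_\infty$.
\end{corollary}

\begin{proof}
Take $f=0$.
The path on $t\ge2$ vertices has $\lambda_2=2-2\cos(\pi/t)$, which decreases in $t$.
Hence every line $L$ satisfies
\[
(2-2\cos(\pi/k))\,|L|\Var_L(h)\le\sum_{xy\in E(L)}(h(x)-h(y))^2.
\]
The lines partition the edges of $G$, so summing over them and using~\eqref{eq:var} proves (i).

For (ii), apply~\eqref{eq:ent} to the indicator function of $T$ and multiply by $|S|$. This gives
\[
|T|\log\frac{|S|}{|T|}\le\sum_{j=1}^m\sum_{L\in\cL_j}|T\cap L|\log\frac{|L|}{|T\cap L|},
\]
where a term with $T\cap L=\emptyset$ is zero.
Each term is at most $\eta_k$, and it vanishes unless $L$ has an edge in $\delta(T)$.
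Hence at most $|\delta(T)|$ terms are nonzero.
\end{proof}

For $0/1$ vectors, we obtain a statement about the vertices and edges of a polytope.

\begin{corollary}[Expansion of $0/1$ polytopes]\label{cor:01}
Let $S\subseteq\{0,1\}^n$ be weakly $\affp$-closed, and let $d$ be the dimension of $\conv(S)$.
Then the graph of $\conv(S)$ has $\lambda_2\ge2$, and every nonempty $T\subseteq S$ satisfies
\[
|\delta(T)|\ge|T|\log_2\frac{|S|}{|T|},\qquad |N[T]|\ge|T|^{1-1/d}\,|S|^{1/d},
\]
where $N[T]$ consists of $T$ and its neighbors.
In particular, $|\delta(T)|\ge|T|$ whenever $|T|\le|S|/2$.
These conclusions hold for the following polytopes, when they have at least two vertices:
\begin{itemize}
\item[(i)] the convex hull of $\{x\in\{0,1\}^n:\sum_ix_ia_i=b\}$, where $a_1,\dots,a_n,b$ are elements of any abelian group;
\item[(ii)] the convex hull of the solutions of a 2-CNF;
\item[(iii)] every 2-level polytope, that is, every polytope in which the vertices outside each facet lie on one hyperplane parallel to that facet.
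\end{itemize}
\end{corollary}

\begin{proof}
Let $G$ be the graph of setting (W).
If $xy$ is an edge of $G$, then $[x,y]$ is the vertex set of a face of the unit cube, and this face meets $S$ only in $x$ and $y$.
Hence $xy$ is an edge of $\conv(S)$.
Adding edges preserves all three bounds, so it suffices to prove them for $G$.
The first two are Corollary~\ref{cor:PW} with $k=2$.
By Proposition~\ref{prop:W}, every coordinate is monotone along a geodesic.
The steps of a geodesic thus have disjoint supports. They are linearly independent, so there are at most $d$ of them.
The third bound follows from Theorem~\ref{thm:growth} with $D=d$ and $r=1$, where $\cV$ consists of the multisets with at most one element.

The set in (i) is the intersection of $\{0,1\}^n$ with a coset of a subgroup, so it is weakly $\affp$-closed.
We show that the other polytopes are affinely isomorphic to polytopes of type (i).
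For (ii), add for each clause a $0/1$ variable and an equation setting it equal to the number of true literals minus one.
For (iii), let $P$ be the polytope. For each of its $q$ facets, take the affine function that vanishes on the facet and equals one at the other vertices.
These functions define an injective affine map $\alpha$ from the affine hull of $P$ onto an affine subspace $F\subseteq\R^q$, and $\alpha(P)=F\cap[0,1]^q$.
The vertices of $\alpha(P)$ are therefore exactly the points of $F\cap\{0,1\}^q$.
\end{proof}

Our last result in this subsection counts the points near a set, rather than the edges leaving it.

\begin{theorem}[Dimension-free vertex isoperimetry]\label{thm:vertex}
Consider one of the following two cases:
\begin{itemize}
\item[(i)] setting {\rm(M)}, with the metric $\rho(x,y)=\|x-y\|_\infty$;
\item[(ii)] setting {\rm(P)} with $A$ totally unimodular, with the metric $\rho(x,y)=\|A(x-y)\|_\infty$.
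\end{itemize}
Let $D$ be the diameter of $(S,\rho)$.
For nonempty $T\subseteq S$, let $T_r$ be the set of points of $S$ within distance $r$ of $T$. Then
\[
\nu(T_r)\ge\nu(T)^{1-r/D}\qquad(r=0,\dots,D).
\]
In particular, $\nu(T_1\setminus T)\ge\frac{\log2}{D}\,\nu(T)$ whenever $\nu(T)\le\frac12$.
Case {\rm(i)} includes the integer points in every UTVPI polytope.
\end{theorem}

\begin{proof}
For (i), let $\cV$ consist of the multisets with at most one element.
By Proposition~\ref{prop:M}, every geodesic has at most $D$ edges. Thus $D$ copies of $\cV$ are complete, and Theorem~\ref{thm:growth} applies with $T'=T_r$.

For (ii), let $\cV$ consist of the multisets whose sum $u$ satisfies $\|Au\|_\infty\le1$.
Again it suffices to prove completeness.
Take $x,y\in S$ and put $w=y-x$.
The polytope
\[
\{u\in\R^n:\lfloor Aw/D\rfloor\le Au\le\lceil Aw/D\rceil\}
\]
contains $w/D$.
By total unimodularity, it contains an integer point $u$ (see~\cite[Chapter~19]{Sch86}).
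This point satisfies $\|Au\|_\infty\le1$, $Au\in[0,Aw]$, and $\|A(w-u)\|_\infty\le D-1$.
Repeating the argument with $w-u$ and $D-1$, we obtain integer vectors $u_1,\dots,u_D$ with sum $w$ such that $\|Au_j\|_\infty\le1$ and $\sum_j\|Au_j\|_1=\|Aw\|_1$.
The points $x+u_1+\dots+u_j$ have their images under $A$ in $[Ax,Ay]$, so they lie in $S$.
Join consecutive ones by geodesics.
By Proposition~\ref{prop:W}, the resulting walk has length $\|Aw\|_1$ and is a geodesic. Its steps are split into $D$ members of $\cV$, as required.

The bound on $\nu(T_1\setminus T)$ follows from $2^{1/D}-1\ge(\log2)/D$.
\end{proof}

\subsection{Remaining proofs}
\label{subsec:remaining}

It remains to derive the parallelogram property from closedness.

\begin{proposition}\label{prop:W}
In setting {\rm(W)} let $\ell(s)=\|s\|_1$, and in setting {\rm(P)} let $\ell(s)=\|As\|_1$.
Then $G$ is connected, the geodesics between distinct points $x$ and $y$ have length $\ell(y-x)$, and $(G,\ell,f)$ has the parallelogram property.
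\end{proposition}

\begin{proof}
We first consider (W).
If distinct $x,y\in S$ are not adjacent, there is $z\in[x,y]\cap S$ different from both, and $\|x-z\|_1+\|z-y\|_1=\|x-y\|_1$.
By induction on $\|x-y\|_1$, any two points are therefore joined by a walk of length $\|x-y\|_1$.
No walk is shorter, by the triangle inequality.

Let $x,z,y$ be a geodesic. Then $z\in[x,y]$.
By weak closedness, the reflection $\sigma(w)=x-w+y$ maps $[x,y]\cap S$ bijectively onto itself.
For $v,w\in[x,y]$, we have $[v,w]\subseteq[x,y]$ and $\sigma([v,w])=[\sigma(v),\sigma(w)]$.
Hence $\sigma$ preserves adjacency on $[x,y]\cap S$.
It exchanges $x$ and $y$, so $z'=\sigma(z)$ is adjacent to both.
For each $i$, the numbers $z_i$ and $z'_i$ lie between $x_i$ and $y_i$ and have sum $x_i+y_i$.
Separable convexity thus gives $f(z)+f(z')\le f(x)+f(y)$.

We then consider (P).
The linear map $x\mapsto Ax$ is injective, and $AS=\{v\in A\Z^n:v\ge b\}$ is weakly $\affp$-closed.
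For $x,y\in S$, every point of $A\Z^n$ in $[Ax,Ay]$ belongs to $AS$.
Therefore $Ax$ and $Ay$ are adjacent in the sense of (W) if and only if $y-x\in\Gr(A)$.
The claim follows from the case (W) applied to $AS$.
\end{proof}

In a $\mu$-closed set, only some walks with two edges can be reflected.
We choose a concave length function so that the other walks are not geodesics.

\begin{proposition}\label{prop:M}
In setting {\rm(M)}, let $\ell(s)=\sqrt{\|s\|_1}$.
Then $G$ is connected, $(G,\ell,f)$ has the parallelogram property, and every geodesic from $x$ to $y$ has exactly $\|x-y\|_\infty$ edges.
\end{proposition}

\begin{proof}
If $x,y\in S$ and $\|x-y\|_\infty=N\ge2$, then $\mu(x,y)\in S$ is within $\ell_\infty$ distance $\lceil N/2\rceil<N$ of both points.
By induction, $G$ is connected.

Let $x,z,y$ be a geodesic with steps $s,t\in\{-1,0,1\}^n$, whose supports are $I$ and $K$.
Put $u=\mu(y,x)-x$ and $v=\mu(x,y)-x$.
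Then $u$ is the componentwise sign of $s+t$, and $v=s+t-u$.
Thus $u,v\in\{-1,0,1\}^n$ and
\[
\supp u\subseteq I\cup K,\qquad \supp v=\{i\in I\cap K:s_i=t_i\}.
\]
The points $x$, $x+u$, $y$ lie in $S$ and form a walk once zero steps are deleted. Its length is
\[
\sqrt{|\supp u|}+\sqrt{|\supp v|}\ \le\ \sqrt{|I\cup K|}+\sqrt{|I\cap K|}\ \le\ \sqrt{|I|}+\sqrt{|K|}.
\]
The right-hand side is the length of a geodesic from $x$ to $y$, so both inequalities are equalities.
Equality in the first shows that $s$ and $t$ agree on $I\cap K$.
By strict concavity of the square root, equality in the second shows that $I\subseteq K$ or $K\subseteq I$.
Hence $\{s,t\}=\{u,v\}$, that is,
\[
\{z,\ x-z+y\}=\{\mu(x,y),\ \mu(y,x)\}.
\]
In particular, $z'=x-z+y$ lies in $S$.
It is adjacent to $x$ and $y$, since $z'-x=t$ and $y-z'=s$.
The inequality for $f$ is DDM-convexity. This proves the parallelogram property.

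By Lemma~\ref{lem:cube}(i), any two steps of a geodesic can be made consecutive.
So any two steps have nested supports and agree on the smaller one.
A coordinate in the smallest support therefore changes by the same amount $\pm1$ at every step.
Thus a geodesic from $x$ to $y$ has at most $\|x-y\|_\infty$ edges, and no walk has fewer.
\end{proof}

\subsection{The bounds cannot be improved}
\label{subsec:sharp}

Boxes show that the constants in Theorem~\ref{thm:main} and Corollary~\ref{cor:PW} are optimal.

\begin{example}\label{ex:box}
Let $S=[k]^n$ with $k\ge2$ and $f=0$, in setting (P) with the bounds on the variables as the system.
Then $G$ is the grid graph.
Equality holds in~\eqref{eq:ent} and~\eqref{eq:var} whenever $h$ depends on one coordinate, and $\lambda_2(G)=2-2\cos(\pi/k)$.
Let $a<k$ attain the maximum in the definition of $\eta_k$, and let $T=[a]^i\times[k]^{n-i}$.
Then $|\delta(T)|=i|T|/a$, which is equality in Corollary~\ref{cor:PW}(ii).
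The same graph arises in (W), and for $n=1$ also in (M).
\end{example}

No Graver direction can be omitted in general, and moves that merely connect $S$ do not suffice.

\begin{example}
Suppose that $A$ has rank $n$ and contains the negative of each of its rows, and let $g\in\Gr(A)$.
The condition $Ax\in[0,Ag]$ has the form $Ax\ge b$, and its integer solutions are $0$ and $g$.
Without the direction $g$, the right-hand side of~\eqref{eq:ent} would vanish.

Next, consider the staircase $0\le x_1-x_2\le1$, $0\le x_2\le N$.
The coordinate moves connect its $2N+2$ points into a path, and their lines have at most two points.
A single edge separates the two halves of this path.
So Corollary~\ref{cor:PW}(ii) fails for $N\ge1$ if the Graver direction $(1,1)$ is left out.
\end{example}

The exponent in Theorem~\ref{thm:vertex} is optimal even for difference constraints.

\begin{example}
Fix $D\ge1$ and $r\in\{0,\dots,D\}$.
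Let $S$ consist of the integer vectors $(x_{i,a})_{i\in[D],\,a\in[N]}$ with
\[
0\le x_{i,a}\le D\quad(i\in[D],\ a\in[N]),\qquad x_{i,a}\le x_{i+1,b}\quad(i<D,\ a,b\in[N]).
\]
Its $\ell_\infty$ diameter is $D$.
Choosing $x_{i,a}\in\{i-1,i\}$ freely shows that $|S|\ge2^{DN}$.
Let $T=\{0\}$.
For $x\in T_r$, put $t_0=0$ and $t_i=\max_ax_{i,a}$, so that $t_{i-1}\le x_{i,a}\le t_i\le r$.
There are at most $(r+1)^D$ sequences $(t_i)$, and each arises from at most $\prod_i(t_i-t_{i-1}+1)^N\le2^{rN}$ points.
Hence $|T_r|\le(r+1)^D2^{rN}$.
Letting $N\to\infty$, we see that an inequality $|T_r|\ge|T|^{1-\theta}|S|^\theta$ valid in all dimensions must have $\theta\le r/D$.
\end{example}

\section{Sampling the integer points}
\label{sec:sampling}

We now turn to the random walk whose moves are the lines of Theorem~\ref{thm:main}.

\begin{definition}[Heat-bath walk]
Let $g_1,\dots,g_m$ be a list of directions.
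From a point $x\in S$, the \emph{heat-bath walk} chooses $j\in[m]$ uniformly, takes the line $L\in\cL_j$ through $x$, and moves to a point drawn from $\nu_L$.
\end{definition}

\begin{theorem}\label{thm:mixing}
In each of the settings {\rm(P)}, {\rm(W)} and {\rm(M)}, let $K$ be the transition matrix of the heat-bath walk for a list of $m$ directions.
Then $K$ is reversible with respect to $\nu$, its spectral gap is at least $1/m$, and
\[
\KL(pK\|\nu)\le\Bigl(1-\frac1m\Bigr)\KL(p\|\nu)
\]
for every distribution $p$ on $S$.
The walk started at $x$ is within total variation distance $\varepsilon$ of $\nu$ after $t$ steps whenever
\[
t\ge m\log\frac{\log(1/\nu(x))}{2\varepsilon^2}.
\]
\end{theorem}

\begin{proof}
Write $K=\frac1m\sum_jK_j$, where $K_j$ resamples within the lines of $\cL_j$.
Each $K_j$ is a conditional expectation, and hence an orthogonal projection in $L^2(\nu)$.
Thus $K$ is reversible, and $\langle h,(I-K)h\rangle_\nu$ is $1/m$ times the right-hand side of~\eqref{eq:var}.
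This gives the spectral gap.

Since $pK_j=\sum_{L\in\cL_j}p(L)\nu_L$, we have $\KL(pK_j\|\nu)=\KL(p^{\cL_j}\|\nu^{\cL_j})$.
The contraction follows from~\eqref{eq:lines} and the convexity of relative entropy.
After $t$ steps from $x$, the relative entropy is therefore at most $e^{-t/m}\log(1/\nu(x))$.
Proposition~\ref{prop:entropy}(iv) completes the proof.
\end{proof}

The spectral gap equals $1/m$ in Example~\ref{ex:box}.

\begin{remark}\label{rem:fibers}
Let $B$ be an integer matrix such that $S=\{x\in\Z_{\ge0}^n:Bx=b\}$ is finite, as in~\cite{DS98}.
This set is weakly $\affp$-closed.
Two of its points are adjacent in (W) exactly when their difference is in the Graver basis of $\{g\in\Z^n:Bg=0\}$, and the lines are the sets $S\cap(x+\Z g)$.
Thus Theorem~\ref{thm:mixing} applies with $2m$ equal to the size of this basis, for every $b$.
It covers the uniform distribution. With $f(x)=\sum_i\log(x_i!)$, it also covers the hypergeometric distribution used in exact conditional tests.
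\end{remark}

The walk is efficient when the Graver basis is small.
For integer matrices $B_1$ and $B_2$ with the same number of columns, an \emph{$N$-fold system} has the form
\[
\sum_{i=1}^NB_1x^{(i)}=b^{(0)},\qquad B_2x^{(i)}=b^{(i)},\quad x^{(i)}\ge0\quad(i\in[N]).
\]
For fixed $r$ and $s$, the $r\times s\times N$ tables with prescribed line sums are the integer solutions of such a system.

\begin{corollary}
Fix $B_1$ and $B_2$.
Given an $N$-fold system with right-hand side in binary whose set of integer solutions is finite and nonempty, one can sample a solution within total variation distance $\varepsilon$ of uniform in time polynomial in the input size and $\log(1/\varepsilon)$.
\end{corollary}

\begin{proof}
For fixed $B_1$ and $B_2$, the Graver basis of the system has size polynomial in $N$, and both this basis and one integer solution can be computed in polynomial time~\cite{DHOW08}.
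The polyhedron is bounded, since it is rational and its set of integer points is finite and nonempty.
Hence the logarithm of the number of solutions is polynomial in the input size.
Run the heat-bath walk from the computed solution. If this solution is the only one, the walk stays there.
Otherwise, Theorem~\ref{thm:mixing} and Remark~\ref{rem:fibers} show that polynomially many steps suffice.
Each step computes an interval of integers and chooses one of its elements uniformly.
\end{proof}

\section{Conclusion and future work}
\label{sec:conclusion}

We have shown that closedness under the directed discrete midpoint, or weak closedness under the partial affine operation, reduces entropy and variance on a finite set of integer points to its lines with no loss in the constant.
The second property holds for every rational polytope in the coordinates given by its inequalities.

The number of directions can be exponential, so our results do not give a polynomial-time sampler for general polytopes.
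It would be useful to know when a small subset of the Graver basis satisfies~\eqref{eq:ent} up to a polynomial factor for a given right-hand side.
Another question is whether the diameter in Theorem~\ref{thm:vertex}(i) can be replaced, in the bound on $\nu(T_1\setminus T)$, by a constant multiple of one plus the largest standard deviation of a coordinate.
Finally, we do not know which other partial operations on $\{0,1\}$ force the edge expansion in Corollary~\ref{cor:01}.

\end{document}
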